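# Coincidence detection for arbitrary temporal codes: the exact coupling threshold of Hindmarsh–Rose detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the template matching system of Tyukin, Tyukina and van Leeuwen, $n+1$ identical Hindmarsh–Rose neurons are coupled all-to-all with strength $\gamma$. Two of them report a match by synchronizing. We ask how large $K=(n+1)\gamma$ must be for equal inputs to produce synchrony, whatever the bounded inputs and the initial state. For all positive values of the neuron's parameters, with slow rate $\varepsilon<1$, we prove that there is a sharp threshold $K^*$ and reduce its determination to a problem in finitely many variables. Above $K^*$, synchronization is exponential, uniformly in the inputs. Below it, some common periodic input admits a periodic response without synchrony. For the parameters of the original system we determine $K^*$ up to an error $5\varepsilon$ from an elementary equation, and obtain $2.759<K^*<2.766$. The original sufficient condition is $K>21.5$, and no constant quadratic Lyapunov function of the error can certify a value below $3$.

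## 1. Notational preliminaries

The Euclidean norm is $|\cdot|$, and $\mathbf i_1,\mathbf i_2,\mathbf i_3$ is the standard basis of $\mathbb R^3$. For a real number $x$ we put $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. Dots denote derivatives in time. Differential inequalities for locally Lipschitz functions are understood almost everywhere. The complex logarithm takes its principal value, and $\sup\emptyset=-\infty$.

## 2. Introduction

The recognition system of [13] converts an image and several templates into functions of time. It feeds each function to one Hindmarsh–Rose neuron [7] of a coupled network, and takes synchrony of two neurons as the sign that their inputs agree. Theorem 2 of [13] justifies this when
$$K=(n+1)\gamma>(d^2/2+b^2)/a ,$$
where $a,b,d$ are parameters of the neuron. For the values used there, the right-hand side is $21.5$.

Sufficient conditions for synchronization of such neurons have received much attention; see [2, 10, 12]. In simulations, unforced neurons synchronize from about $K=1$ (see [12]). That number does not tell us what a detector needs, because a detector has to work for signals that are not known when it is built. We therefore ask for the coupling that is needed to handle *every* signal.

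Since the input can steer the mean potential of two neurons at will, this is a stability problem for a switched linear system of order three. Several ideas from that subject are used below.

- Extremal norms go back to Barabanov [1].
- Planar problems can be solved by following the most destabilizing trajectory through a half-turn [5, 9]. Our constant $K_0$ is obtained in this way.
- For third-order systems with one bounded switching gain, periodic motions on the stability boundary were studied in [11]; see also [3].

Here the matrices range over an unbounded two-parameter family. Moreover, a slow variable cannot in general be discarded from a switched system, even in the singular limit [4].

Our main observation is that for the transposed system the most destabilizing input is an explicit feedback, interrupted by resets of one variable. A topological argument shows that two resets per period suffice. This gives the exact threshold of the full three-variable model. For the parameters of [13] we then construct a nonquadratic Lyapunov function which shows that the slow current shifts the planar threshold by at most $5\varepsilon$. To our knowledge, the threshold for arbitrary inputs has not been determined before.

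Section 3 states the problem, Section 4 gives the results, and Section 5 discusses their scope. All proofs of the theorems are in the two appendices.

## 3. Preliminaries and problem formulation

For $i=0,\dots,n$, with $n\ge1$, the detectors obey
$$
\begin{aligned}
\dot x_i&=-ax_i^3+bx_i^2+y_i-z_i+I+\gamma\sum_{j=0}^n(x_j-x_i)+\phi_i(t),\\
\dot y_i&=c-dx_i^2-y_i,\qquad \dot z_i=\varepsilon\big(s(x_i+\bar x)-z_i\big).
\end{aligned}\tag{1}
$$
Throughout, $a,b,d,s>0$, $0<\varepsilon<1$, $\gamma\ge0$, and $c,I,\bar x$ are real. The inputs $\phi_i$ are bounded and continuous. All solutions are then bounded in forward time [13, Theorem 2].

**Problem 1 (Detection for all codes).** Find the threshold value of $K=(n+1)\gamma$ for the following property: for all inputs and all initial states, $\phi_i\equiv\phi_j$ implies that the difference between the states of neurons $i$ and $j$ tends to zero.

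Put $\mathbf e=(\xi,\eta,\zeta)=(x_i-x_j,\,y_i-y_j,\,z_i-z_j)$ and $m=(x_i+x_j)/2$. Then
$$\dot{\mathbf e}=A_K\big(m,\tfrac a4\xi^2\big)\,\mathbf e+(\phi_i-\phi_j)\,\mathbf i_1,\tag{2}$$
where
$$
A_K(m,w)=\begin{pmatrix}2bm-3am^2-K-w&1&-1\\-2dm&-1&0\\ \varepsilon s&0&-\varepsilon\end{pmatrix}.
$$
A *control* is a locally bounded measurable pair $(m(t),w(t))$ with $w\ge0$. For real $K$, let $\mathcal S_K$ be the semigroup of all transition matrices of
$$\dot{\mathbf e}=A_K(m(t),w(t))\,\mathbf e\tag{3}$$
over all controls and all durations $t\ge0$. Note that $\mathcal S_K\subset\mathcal S_{K'}$ when $K>K'$.

## 4. Main results

### 4.1 Two sweeps determine the threshold

Consider the transposed system $\dot{\mathbf p}=A_K^{T}\mathbf p$, and write $\mathbf p=(\alpha,\beta,-\omega/(\varepsilon s))$. The control enters only the equation for $\alpha$, and
$$\alpha\dot\alpha\le Q:=\frac{(b\alpha-d\beta)^2}{3a}-K\alpha^2-\alpha\omega .\tag{4}$$
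For $\alpha>0$, equality holds when $w=0$ and $m=(b\alpha-d\beta)/(3a\alpha)$. This choice gives
$$\dot\alpha=\frac{(b\alpha-d\beta)^2}{3a\alpha}-K\alpha-\omega,\qquad \dot\beta=\alpha-\beta,\qquad \dot\omega=\varepsilon(s\alpha-\omega).\tag{5}$$
A solution with $\alpha(0)>0$ can reach $\alpha=0$ only at a point with $\beta=0$ and $\omega\ge0$. If it does, we let it *rest*: from then on $\alpha=\beta=0$ and $\dot\omega=-\varepsilon\omega$.

**Definition 1.** The *positive sweep* from $\mathbf v=(\beta_0,\omega_0)$ is the limit, as $\alpha_0\downarrow0$, of the solutions of (5) starting at $(\alpha_0,\beta_0,\omega_0)$. Its value of $(\beta,\omega)$ at time $T$ is denoted by $\Phi_T^+(\mathbf v)$. The *negative sweep* is obtained by changing all signs, so that $\Phi^-_T(\mathbf v)=-\Phi^+_T(-\mathbf v)$. An *expanding cycle* consists of $T_1,T_2>0$, $\mathbf v\ne0$ and $\lambda>1$ such that
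$$\Phi^+_{T_1}\big(\Phi^-_{T_2}(\mathbf v)\big)=\lambda\mathbf v .\tag{6}$$

The existence of the limit is proved in Appendix 2. Define
$$R(\mu)=\frac1{3a}\Big(b-\frac d{1+\mu}\Big)^2-\mu-\frac{\varepsilon s}{\varepsilon+\mu},\qquad K_1=\max_{\mu\ge0}R(\mu),$$
$$K_2=\sup\{K\in\mathbb R:\ \text{an expanding cycle exists}\},\qquad K^*=\max(K_1,K_2).$$

**Theorem 1.** *Let $a,b,d,s>0$ and $0<\varepsilon<1$. Then*
$$K^*\le\max(b,|d-b|)^2/(3a),\tag{7}$$
*and system (1) has the following properties.*

*1) If $K>K^*$, there are $C,\mu>0$, depending only on $K,a,b,d,s,\varepsilon$, such that for all inputs, all solutions, all pairs $i,j$ and all $t\ge t_0$,*
$$|\mathbf e(t)|\le Ce^{-\mu(t-t_0)}|\mathbf e(t_0)|+C\sup_{[t_0,t]}|\phi_i-\phi_j|.$$

*2) If $K<K^*$, there is a real-analytic periodic function $\phi$ such that (1), with $\phi_0=\dots=\phi_n=\phi$, has a periodic solution with $x_0\not\equiv x_1$.*

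Thus $K^*$ solves Problem 1. The search over all input signals is replaced by a scalar maximization and by equation (6), which involves two durations and one direction in the plane. The number $K_1$ describes instability at a constant mean potential. The number $K_2$ describes a resonance in which the error changes sign twice per period.

### 4.2 The threshold for the template matching system

Take the values of [13]:
$$a=1,\quad b=3,\quad d=5,\quad s=4.\tag{8}$$
For $2.75\le K\le2.77$ put
$$F(\rho)=K-\tfrac13(3-5\rho)^2,\qquad D(\rho)=1-\rho+\rho F(\rho),$$
$$G(K)=\sum_{r:\,D(r)=0}\frac{F(r)}{D'(r)}\,\log(r-1).\tag{9}$$
The sum runs over the three roots of the cubic $D$. Appendix 1 shows that $G$ has exactly one zero $K_0$ in this interval, and that $2.760<K_0<2.761$.

**Theorem 2.** *Assume (8) and $0<\varepsilon\le10^{-3}$. Then*
$$K_0-\varepsilon\le K^*\le K_0+5\varepsilon .$$
*In particular, $2.759<K^*<2.766$ for the value $\varepsilon=10^{-3}$ used in [13].*

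## 5. Discussion

### 5.1 Quadratic Lyapunov functions

Inequality (7) comes from a quadratic form, in the manner of [2, 10, 13], and we claim no novelty for it. For (8) it gives the value $3$, and no constant quadratic form in the error does better.

Indeed, let $P$ be positive definite, and suppose that $\mathbf e^TP\mathbf e$ is nonincreasing whenever $\phi_i\equiv\phi_j$. Taking small errors in (2) gives $\mathbf e^TPA_K(m,0)\mathbf e\le0$ for all $m$ and $\mathbf e$. Letting $m\to\infty$ gives $(P\mathbf e)_1\xi\ge0$, so $P_{12}=P_{13}=0$. The choice $\mathbf e=\mathbf i_1$, $m=b/(3a)$ then gives $K\ge b^2/(3a)$. For (8) and $\varepsilon\le10^{-3}$, the range $K^*<K<3$ is therefore one of guaranteed detection that such functions cannot certify.

The situation differs when $d\ge2b$. There (7) and the inequality $K^*\ge R(\sqrt\varepsilon)$ give
$$K^*=(d-b)^2/(3a)+O(\sqrt\varepsilon),$$
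so the quadratic bound is asymptotically exact.

### 5.2 What fails below the threshold

In part 2) of Theorem 1 the image and the template have identical codes, yet the detector never reports the match. We do not claim that this periodic response is stable, and the input that produces it may be large. A restricted class of inputs may admit a smaller threshold. The single value $K=K^*$ is not treated.

## 6. Conclusion

Requiring a coincidence detector to work for every code makes its coupling threshold exactly determinable. For all-to-all coupled Hindmarsh–Rose neurons, only constant mean potentials and cycles of two sweeps need to be examined. In the system of [13], the coupling can be made more than $7.7$ times weaker than prescribed there without losing the guarantee of detection, and it cannot be made $7.8$ times weaker.

## Appendix 1. The fast subsystem

Assume (8) and put $k=3-K\in[0.23,0.25]$. Then
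$$F=-k+10\rho-\tfrac{25}3\rho^2,\qquad D=1-(1+k)\rho+10\rho^2-\tfrac{25}3\rho^3 .$$
We need the following elementary bounds.

- For $\rho\le0$ we have $D\ge1-\rho+10\rho^2$.
- On $[0,\frac15]$ we have $D\ge1-\frac54\rho+\frac{25}3\rho^2\ge0.95$.
- On $[\frac15,1]$ concavity gives $F\ge\frac53-k\ge1.41$, and hence $D\ge1$.
- On $[\frac12,1]$ the function $D$ is concave, and its end values give $D\ge1.41$.
- On $[0,1]$ the function $D$ is a convex combination of $1$ and $F$, so $D\le2.8$.

Since $D'<0$ for $\rho\ge1$, the cubic has one simple real root, which exceeds $1$, and two nonreal roots. The residues of $F/D$ sum to $1$. Partial fractions give
$$G(K)=\lim_{L\to\infty}\Big(\log L+\int_{-L}^1\frac FD\,d\rho\Big),\qquad G'(K)=\int_{-\infty}^1\frac{1-\rho}{D^2}\,d\rho>0 .\tag{10}$$
Two evaluations of (9) locate the zero:

| $K$ | roots of $D$ | residues of $F/D$ | $G(K)$ |
|---|---|---|---|
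| 2.760 | $1.160866$; $0.019567\pm0.320918i$ | $-0.011831$; $0.505915\pm0.009448i$ | $-0.00027$ |
| 2.761 | $1.160965$; $0.019517\pm0.320907i$ | $-0.011834$; $0.505917\pm0.009362i$ | $+0.00025$ |

From now on $F$, $D$ and $k$ refer to $K=K_0$. For $\rho\le1$ define
$$g(\rho)=\exp\int_\rho^1\frac FD,\qquad B=\rho g,\qquad \Lambda=\frac{10(1-\rho)}{g^2D},\qquad d\Omega=\frac gD\,d\rho .$$
Let $\kappa$ be the mean of $\Lambda$ over $(-\infty,1]$ with respect to the measure $\Omega$, and put
$$h=1-\frac\Lambda\kappa,\qquad H(\rho)=\int_\rho^1h\,d\Omega,\qquad J=\frac\kappa D\Big(\frac{(1-\rho)H}g+\rho h\Big).$$

**Lemma 1.** *The following hold on $(-\infty,1]$.*

*(i) $B$ increases from $-1$ to $1$, and $\Lambda$ decreases from $1.2$ to $0$. Also $\Lambda+\frac53\rho^2-k\ge0.49$.*

*(ii) $g\le3.4$, $g$ increases for $\rho\le0$, and $g\ge1$ on $[0,1]$. The total mass of $\Omega$ lies in $[1.9,3.5]$, and $0.66\le\kappa\le1.05$.*

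*(iii) $0\le\kappa H/g\le\frac12$. On $[0,1]$, with $q=1-B$, we have $H^2\le1.52\,q$ and $H\le0.28+0.42\,q$.*

*(iv) $-0.1\kappa\le J\le2$, and $J_-+\frac\kappa{20}(1-\rho)g\le0.23\kappa$.*

*Proof.* (i) We have $dB=(1-\rho)\,d\Omega$ and $dg=-F\,d\Omega$. By (10), $B(-\infty)=-1$, and therefore $\Lambda(-\infty)=1.2$. Differentiation gives
$$-\frac{\Lambda'}\Lambda=\frac{N}{(1-\rho)D},\qquad N=k-2k\rho+\tfrac53\rho^2>0 .$$
We bound this expression on three intervals.

For $\rho=-r\le0$, comparison of coefficients gives $(1+r)N\ge0.2D$. Also $0.3D-(1+r)N\ge0.05-0.375r+\frac56r^2>0$. Thus $-\Lambda'/\Lambda$ lies between $0.2(1+r)^{-2}$ and $0.3(1+r)^{-2}$, and integration yields
$$0.8889\le\Lambda(0)\le0.983,\qquad \Lambda(-r)\le(1+0.3r)\Lambda(0).\tag{11}$$

On $[0,\frac12]$ we have $D/4-N\ge\rho\,(0.15+\frac56\rho-\frac{25}{12}\rho^2)\ge0$. Hence
$$\Lambda(\rho)\le(2-2\rho)^{1/4}\Lambda(\tfrac12),\qquad \Lambda(\tfrac12)\ge0.8408\,\Lambda(0)\ge0.747 .\tag{12}$$

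On $[\frac12,1]$ we have $D-N=(1-\rho)(1-k+\frac{25}3\rho^2)\ge0$. Hence
$$\Lambda(\rho)\ge2(1-\rho)\Lambda(\tfrac12).\tag{13}$$
The last assertion of (i) follows from (12) and (13).

(ii) By (11), $g(0)=(10/\Lambda(0))^{1/2}\in[3,3.36]$. On $(-\infty,1]$ the function $F$ changes sign once, from negative to positive, at a point of $(0,0.026)$. Between $0$ and that point $\log g$ grows by less than $0.007$. This proves the assertions about $g$.

Since $1-\rho+F/10\le1$, we have $d\Omega\ge d(B-g/10)$. So the total mass is at least $1.9$, and
$$\int_{\rho<0}|\rho|\,d\Omega=1-\Omega(-\infty,0]\le0.34 .$$
The masses of $(-\infty,0]$ and $[0,\frac12]$ are at most $1$ and $2$, because $dB=(1-\rho)\,d\Omega$. The mass of $[\frac12,1]$ is at most $0.5$, because $g\le1/\rho$ there.

Now (11) gives $\kappa\le(1+0.3\cdot0.34/1.9)\Lambda(0)\le1.06\,\Lambda(0)\le1.05$. In the other direction,
$$\int_{1/2}^1(2\rho-1)\,d\Omega\le(1-\log2)/1.41\le0.218 .$$
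So (13) gives $\kappa\ge0.885\,\Lambda(\frac12)\ge0.66$.

For the remaining parts we record what these bounds say about $h$:
$$
\begin{array}{ll}
h\le0.06&\text{for }\rho\le0,\\
-0.42+0.56\rho\le h\le0.21&\text{on }[0,\frac12],\\
-0.13\le h\le1.58\rho-0.58&\text{on }[\frac12,1].
\end{array}\tag{14}
$$

(iii) The function $h$ is increasing and has mean zero, so $H\ge0$. By (14), $hg/D\le0.76$ on $[0,1]$, and so $H\le0.76(1-\rho)$ there. As $h\le1$,
$$H^2=\int_\rho^12Hh\,d\Omega\le1.52\,q .$$
The part of the integral defining $H$ that lies in $[\frac12,1]$ is at most $(0.79-0.58\log2)/1.41<0.28$. On $[0,\frac12]$ we have $h\,d\Omega\le0.42\,dB$. This gives the linear bound.

On $[0,1]$ we have $\Lambda<1$, so $g^2\ge(1-\rho)/0.28$ and $\kappa H/g\le1.05\cdot0.76\sqrt{0.28}<\frac12$. For $\rho\le0$, monotonicity of $g$ gives
$$\frac{\kappa H}g=\frac1g\int_{-\infty}^\rho(\Lambda-\kappa)\,d\Omega\le0.54\int_{-\infty}^0\frac{d\rho}{1+10\rho^2}<\frac12 .$$

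(iv) The bound $J\le2$ follows from (iii) and the bounds on $D$. Also $J\ge\kappa\rho h/D$, and we apply (14).

- For $\rho\le0$ we get $J_-\le0.01\kappa$, while $(1-\rho)g=g+|B|\le4.4$.
- On $[0,\frac12]$ we get $J_-/\kappa\le\rho(0.42-0.56\rho)/0.95<0.1$. The sum of this quadratic and $0.17(1-\rho)$ is less than $0.21$.
- On $[\frac12,1]$ we get $J_-\le0.13\kappa/1.41$, while $(1-\rho)g\le1$. ∎

## Appendix 2. Proofs of the theorems

### Proof of Theorem 1

Step 1 constructs the sweeps. Steps 2–4 show that $\mathcal S_K$ is bounded for $K>K^*$ and unbounded for $K<K^*$. Steps 5 and 6 return to the network.

*1. Sweeps.* Along (5) we have $\alpha\dot\alpha=Q$, so solutions grow at most exponentially. Suppose that $\alpha$ tends to zero in finite time. Then $Q$ tends to $d^2\beta^2/(3a)$, and this limit cannot be positive, so $\beta\to0$. The limit of $\omega$ is nonnegative, because $\dot\alpha\ge-K\alpha-\omega$. The resting convention therefore defines the solution for all $t\ge0$.

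For $\alpha,\tilde\alpha>0$ and real $\sigma,\tilde\sigma$, the inequality of arithmetic and geometric means gives
$$(\alpha-\tilde\alpha)\Big(\frac{\sigma^2}\alpha-\frac{\tilde\sigma^2}{\tilde\alpha}\Big)\le(\sigma-\tilde\sigma)^2 .$$
Apply this with $\sigma=b\alpha-d\beta$. It shows that the difference $\Delta$ of two solutions satisfies $\frac d{dt}|\Delta|^2\le C|\Delta|^2$. The same holds if the second solution rests, since then $-\alpha\omega\le-\alpha(\omega-\tilde\omega)$.

Hence the limit in Definition 1 exists, and $\Phi^\pm_T$ are continuous and positively homogeneous. The identity $\frac12\frac d{dt}\alpha^2=Q$ passes to the limit. So a positive sweep with $\beta_0\ne0$ has $\alpha>0$ and solves (5) for $t>0$, until it possibly comes to rest.

*2. An unbounded semigroup contains a saddle.* Call a matrix a *saddle* if it has one eigenvalue greater than $1$ and two of modulus less than $1$. This is an open condition.

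The matrices $A_K(m,w)$ have no common invariant subspace other than $0$ and $\mathbb R^3$. Indeed, suppose that such a subspace contains a vector with $\xi\ne0$. Varying $w$ shows that it contains $\mathbf i_1$, and the vectors $\mathbf i_1$ and $A_K(m,0)\mathbf i_1$ span $\mathbb R^3$. If instead it lies in $\{\xi=0\}$, invariance gives first $\eta=\zeta$ and then $\eta=\varepsilon\zeta$, so it is zero.

Consequently the vectors $Y\mathbf i_3$ with $Y\in\mathcal S_K$ span $\mathbb R^3$, and so do the vectors $Y^T\mathbf i_3$. Let $\mathcal S_K$ be unbounded. Multiply its large elements on both sides by suitable members of a fixed finite subset. This gives $Z\in\mathcal S_K$ with $|Z_{33}|$ arbitrarily large and $\|Z\|\le C|Z_{33}|$.

For $t>0$,
$$\lim_{w\to\infty}\exp\big(tA_K(0,w)\big)=\operatorname{diag}(0,e^{-t},e^{-\varepsilon t}).\tag{15}$$
Choose $t$ with $e^{-\varepsilon t}|Z_{33}|=2$. As $|Z_{33}|\to\infty$, the eigenvalues of the product of (15) with $Z$ approach $0,0,\pm2$. Taking $w$ large and squaring, we obtain a saddle in $\mathcal S_K$. By approximation, its control may be taken piecewise constant.

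*3. Reduction to two sign changes.* A *loop with multiplier $\lambda>0$* is a nonzero solution of (3) on $[0,T]$, with piecewise constant control, such that $\mathbf e(T)=\lambda\mathbf e(0)$. Step 2 provides a loop with $\lambda>1$.

On each interval of constant control, $\xi$ is analytic. It is not identically zero, by the computation in Step 2. So $\xi$ has finitely many zeros. At a zero with $\eta>\zeta$ it crosses upwards, and at a zero with $\eta<\zeta$ it crosses downwards. At a zero with $\eta=\zeta$, the derivative of $\eta-\zeta$ is $-(1-\varepsilon)\eta\ne0$, so $\xi$ keeps its sign. These alternatives do not depend on the control.

Let $p$ be the number of upward crossings per period, and suppose that $p\ge2$. Consider the closed curve $\mathbf e/|\mathbf e|$ on the unit sphere. Remove two points of the equator $\{\xi=0\}$ that are not on the curve. Choose them so that one of the arcs between them contains all upward crossings and no downward crossing. In the resulting annulus, any loop assembled from pieces of our curve has winding number equal to its number of upward crossings.

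We use the chord theorem of Lévy and Hopf [8]: if the endpoints of a continuous planar path differ by $p\mathbf t$, where $p$ is a positive integer, then two points of the path differ by $\mathbf t$. Apply it in the universal cover of the annulus, with $\mathbf t$ the deck translation.

We obtain $t_1<t_2$ with $\mathbf e(t_2)=\lambda_1\mathbf e(t_1)$ and $\lambda_1>0$, such that this subloop has winding number $\pm1$. The number cannot be negative, so it is $1$. Deleting the subloop and rescaling leaves a loop with winding number $p-1$ and multiplier $\lambda/\lambda_1$. One of the two multipliers exceeds $1$. By induction there is a loop with $\lambda>1$ and $p\le1$.

*4. Identification of the threshold.* Suppose first that $p=0$, say $\xi\ge0$. Put $\mu=T^{-1}\log\lambda$ and $[f]=\int_0^Te^{-\mu t}f\,dt$. From (3),
$$(1+\mu)[\eta]=-2d[m\xi],\qquad(\varepsilon+\mu)[\zeta]=\varepsilon s[\xi].$$
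Substituting these into the first equation of (3) gives
$$\Big(K+\mu+\frac{\varepsilon s}{\varepsilon+\mu}\Big)[\xi]\le\Big[\Big(2m\big(b-\tfrac d{1+\mu}\big)-3am^2\Big)\xi\Big].$$
Maximizing the integrand in $m$ yields $K\le R(\mu)\le K_1$.

Now let $p=1$. After a shift of time, $\xi\ge0$ on $[0,T_1]$ and $\xi\le0$ on $[T_1,T_1+T_2]$, and $\xi$ vanishes at the three endpoints. For $\mathbf v=(\beta,\omega)$ put $\langle\mathbf v,\mathbf e\rangle=\beta\eta-\omega\zeta/(\varepsilon s)$. For a solution of (5), the function
$$t\mapsto\alpha(t)\xi(T_1-t)+\langle\mathbf v(t),\mathbf e(T_1-t)\rangle$$
has derivative
$$\xi\,\big(\dot\alpha+(K+w)\alpha+\omega-2m(b\alpha-d\beta)+3am^2\alpha\big),$$
where $\xi,m,w$ are evaluated at $T_1-t$. This is nonnegative, both when $\alpha>0$ and at rest. Passing to sweeps, we get
$$\langle\Phi^+_{T_1}\mathbf v,\mathbf e(0)\rangle\ge\langle\mathbf v,\mathbf e(T_1)\rangle .$$
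The negative arc is treated by changing signs. Therefore $\Phi=\Phi^+_{T_1}\circ\Phi^-_{T_2}$ and the nonzero linear functional $\ell=\langle\cdot,\mathbf e(0)\rangle$ satisfy $\ell(\Phi\mathbf v)\ge\lambda\ell(\mathbf v)$ for all $\mathbf v$.

Write the line $\{\ell=1\}$ as $\{\mathbf v_0+x\mathbf v_1\}$. Then
$$\Phi(\mathbf v_0+x\mathbf v_1)=r(x)\big(\mathbf v_0+f(x)\mathbf v_1\big),$$
with $f$ continuous and $r\ge\lambda$. A fixed point of $f$ gives an expanding cycle. If there is none, we may assume $f(x)>x$ for all $x$, after changing the sign of $\mathbf v_1$ if necessary. Divide by $x$ and let $x\to+\infty$. This gives $\Phi\mathbf v_1=\lambda'\mathbf v_1$ with $\lambda'\ge\lambda$, again an expanding cycle. We have proved:
$$\mathcal S_K\text{ unbounded}\ \Longrightarrow\ K\le K_1\text{ or an expanding cycle exists.}\tag{16}$$

Conversely, let $K<K_1$, and choose $\mu>0$ with $K<R(\mu)$. For $m=(b-d/(1+\mu))/(3a)$ and $w=R(\mu)-K$, the number $\mu$ is an eigenvalue of $A_K(m,w)$. So $\mathcal S_K$ is unbounded.

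Next suppose that $\mathcal S_K$ is bounded. The norm $\sup_{X\in\mathcal S_K}|X^T\mathbf p|$ does not increase along the transposed system. It does not increase at rest either, and hence it does not increase along sweeps. By (15) with $t\downarrow0$, it does not increase when $\alpha$ is reset to zero. So no expanding cycle exists.

These facts, with (16) and the monotonicity of $\mathcal S_K$ in $K$, show that $\mathcal S_K$ is bounded for $K>K^*$ and unbounded for $K<K^*$.

To prove (7), put $l=\max(b,|d-b|)$ and $K=l^2/(3a)$. By (4), along the transposed system,
$$\frac d{dt}\Big(\frac{\alpha^2}2+\frac{ld}{3a}\beta^2+\frac{\omega^2}{2\varepsilon s}\Big)\le-\frac{\omega^2}s-\frac{d\,|d-2b|}{3a}\times\begin{cases}\beta^2,&d\le2b,\\(\alpha-\beta)^2,&d\ge2b.\end{cases}$$
So $\mathcal S_K$ is bounded for this $K$.

*5. Exponential decay above the threshold.* Let $K^*<K'<K$, and define the norm $\|\mathbf e\|=\sup_{X\in\mathcal S_{K'}}|X\mathbf e|$. Every subgradient $\mathbf p$ of this norm at $\mathbf e$ satisfies $\mathbf p^TA_{K'}(m,w)\mathbf e\le0$ for all $m$ and all $w\ge0$. Letting $w\to\infty$ gives $p_1\xi\ge0$. If $p_1=0$ and $\xi\ne0$, varying $m$ gives $p_2=0$.

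Let $\theta(\mathbf e)\ge0$ be the minimum of $p_1\xi$ over the subgradients at $\mathbf e$. This function is lower semicontinuous, and along (3)
$$\tfrac d{dt}\|\mathbf e\|\le-(K-K')\,\theta(\mathbf e).$$
Let $\zeta_*$ be the maximum of $|\zeta|$ on the unit ball. By the preceding paragraph,
$$\|\mathbf e\|=1,\ \theta(\mathbf e)=0\ \Longrightarrow\ \xi=0\ \text{ or }\ |\zeta|=\zeta_* .\tag{17}$$

Suppose that (3) is not exponentially stable uniformly in the control. Then there are solutions $\mathbf e^l$ on $[0,l]$, $l=1,2,\dots$, with $\|\mathbf e^l(0)\|=1$ and $\|\mathbf e^l(l)\|\to1$. With $u=m\xi$, each of them satisfies $\dot\eta=-\eta-2du$ and
$$\tfrac12\xi^2\Big|_{t_1}^{t_2}\le\int_{t_1}^{t_2}\big(-3au^2+2bu\xi-K\xi^2+\xi\eta-\xi\zeta\big)\,dt.\tag{18}$$
Thus the $u^l$ are locally bounded in $L^2$, and the $\eta^l,\zeta^l$ are equicontinuous. The functions $\xi^l_\pm$ are bounded and have derivatives bounded above, so the $\xi^l$ have locally bounded variation, uniformly in $l$.

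Pass to a subsequence with $\mathbf e^l\to\mathbf e$ pointwise and $u^l\to u$ weakly. The limit satisfies (18) and the equations for $\eta$ and $\zeta$. It has $\|\mathbf e\|\equiv1$, and $\theta(\mathbf e)=0$ almost everywhere by Fatou's lemma. There are two cases.

- Suppose that $|\zeta(t_0)|<\zeta_*$ for some $t_0$. By (17), $\xi=0$ almost everywhere while this inequality persists. Then $|\zeta|$ does not increase, so it persists forever. Now (18) gives $u=0$ after $t_0$, and $\eta,\zeta\to0$. This contradicts $\|\mathbf e\|\equiv1$.
- Otherwise $\zeta$ is a nonzero constant, and $\xi=\zeta/s$ almost everywhere. Insert $\int_0^T\eta=-2d\int_0^Tu+O(1)$ into (18), maximize the integrand in $u$, and let $T\to\infty$. This gives $K\le R(0)\le K^*$, again a contradiction.

So (3) is uniformly exponentially stable. Variation of constants in (2) proves part 1).

*6. Failure below the threshold.* Let $K<K^*$. By Steps 2 and 4, some control on an interval $[0,T]$ produces a saddle. Replace it by the control
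$$\big(m+\sqrt{2w/(3a)}\,\sin lt,\ 0\big).$$
As $l\to\infty$, the coefficients of (3) stay bounded and converge weakly to the original ones, so the transition matrices converge. A further approximation in $L^2$ gives a $T$-periodic trigonometric polynomial $m$ such that $A_K(m(t),0)$ has a saddle $X$ as its monodromy matrix.

With this $m$, consider
$$\dot{\mathbf e}=A_K(m(t),0)\,\mathbf e-\tfrac a4\xi^3\,\mathbf i_1 .\tag{19}$$
Here $\frac d{dt}|\mathbf e|^2\le-\frac a2\xi^4+C\xi^2-\eta^2-\varepsilon\zeta^2$. So the period map sends a large ball into its interior, and its total fixed point index there is $1$. The index at the origin is $\operatorname{sign}\det(\mathrm{Id}-X)=-1$. Hence (19) has a nonzero $T$-periodic solution. It is analytic, and $\xi\not\equiv0$, since otherwise $\eta$ and $\zeta$ would decay.

Put $x_0=m+\xi/2$ and $x_1=\dots=x_n=m-\xi/2$. Let $y_i,z_i$ be the unique periodic solutions of their equations in (1). By uniqueness, $y_0-y_1=\eta$ and $z_0-z_1=\zeta$. Define $\phi_i$ by the first equation of (1). Comparing (2) with (19) shows that all the $\phi_i$ coincide. This proves part 2). ∎

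### Proof of Theorem 2

We first introduce coordinates adapted to the fast subsystem. Steps 2–4 exclude expanding cycles at $K=K_0+5\varepsilon$, and Step 5 constructs one at $K=K_0-\varepsilon$.

*1. Coordinates.* Write $K=K_0+\delta$. Along a positive sweep put $\rho=\beta/\alpha$ and $\tilde\omega=\omega+\delta\alpha$. Then
$$\dot\alpha=-F\alpha-\tilde\omega,\qquad\dot\rho=D+\rho\tilde\omega/\alpha .$$
For $\rho\le1$ define
$$M=\alpha/g(\rho),\qquad V=5M^2,\qquad W=\kappa MH(\rho).$$
By Lemma 1, $\beta=MB$, $V\ge5\beta^2$ and $0\le W\le\alpha/2$. At fixed $\beta$ we have $\partial_\alpha V=\Lambda\alpha$ and $\partial_\alpha W=J$. Since $M$ is conserved when $\tilde\omega=0$, it follows that
$$\dot V=-\Lambda\alpha\tilde\omega,\qquad\dot W=(\Lambda-\kappa)\alpha-J\tilde\omega .\tag{20}$$
We also use $E=\frac12\alpha^2+5\beta^2+\omega^2/(8\varepsilon)$ and the identities
$$\frac d{dt}\frac{\omega^2}{8\varepsilon}=\alpha\omega-\frac{\omega^2}4,\qquad\dot E=(k-\delta)\alpha^2-\frac53\beta^2-\frac{\omega^2}4 .\tag{21}$$

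*2. A Lyapunov function for sweeps.* Let $\delta=5\varepsilon$. Put
$$C_1=\tfrac\kappa{20}(1-B_-),\qquad C_2=\tfrac\kappa{20}B_+,\qquad r=\alpha-\beta+\tfrac\kappa{10}\min(\omega_+,\alpha),$$
$$U=\begin{cases}V+\omega W+C_1\omega_+^2+C_2\omega_-^2,&\rho<1,\\[2pt]5\beta^2+4r_+^2+\frac\kappa{20}\omega_-^2,&\rho\ge1,\end{cases}\qquad\mathcal V=U+\frac{\kappa\omega^2}{8\varepsilon}+\delta E .$$
We claim that $\mathcal V$ does not increase along (5).

Let $\rho<1$. Write $C=C_1$ if $\omega\ge0$ and $C=C_2$ otherwise. By (20) and (21),
$$
\begin{aligned}
\dot{\mathcal V}\le{}&-\delta\big(\Lambda+\tfrac53\rho^2-k\big)\alpha^2-\tfrac{\kappa+\delta}4\omega^2-J\omega(\omega+\delta\alpha)\\
&+C'\omega^2\big(D+\delta\rho+\rho\omega/\alpha\big)+\varepsilon(W+2C\omega)(4\alpha-\omega).
\end{aligned}
$$
The derivative $C_1'$ vanishes for $\rho>0$, and $C_2'$ vanishes for $\rho<0$. Therefore $C'\rho\omega\le0$. Moreover
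$$0\le C\le\tfrac\kappa{20},\qquad0\le DC'\le\tfrac\kappa{20}(1-\rho)g,\qquad\rho C'\le\tfrac14,$$
and
$$-J\omega(\omega+\delta\alpha)\le J_-(\omega^2+\delta\alpha|\omega|)+J_+\delta^2\alpha^2/4 .$$
Lemma 1 now bounds the three coefficients:

- that of $\alpha^2$ by $-2.45\varepsilon+2\varepsilon+12.5\varepsilon^2$;
- that of $\alpha|\omega|$ by $(0.53+0.5+0.42)\varepsilon$;
- that of $\omega^2$ by $-0.02\kappa$.

Hence
$$\dot{\mathcal V}\le-0.4\,\varepsilon\alpha^2+1.5\,\varepsilon\alpha|\omega|-0.013\,\omega^2\le0 .$$

Let $\rho\ge1$. Here $E$ and $\omega_-^2$ do not increase, and
$$10\beta(\alpha-\beta)+\kappa(\alpha\omega-\omega^2/4)\le10\alpha r .$$
So $\dot{\mathcal V}\le10\alpha r+8r_+\dot r$, which settles the case $r\le0$. If $r>0$, then $\omega>0$ and $0\le\beta-\alpha\le0.105\min(\omega,\alpha)$. Expanding $F$ at $\rho=1$ gives
$$\dot\alpha-\dot\beta\le-F(1)\alpha+\big(\tfrac{20}3+\tfrac{25}3\cdot0.105+1\big)(\beta-\alpha)-\omega\le-1.41\alpha .$$
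In particular $\dot\alpha<0$, so the derivative of $\min(\omega,\alpha)$ is at most $4\varepsilon\alpha$. Thus $\dot r\le-1.4\alpha$, and again $\dot{\mathcal V}\le0$.

At $\rho=1$ the two formulas for $U$ agree when $\omega\le0$. When $\omega>0$ the crossing has $\dot\rho>0$, and $U$ jumps downwards because $0.04\kappa^2\le\kappa/20$. This proves the claim.

*3. The effect of one sweep.* Let
$$\Psi(\beta,\omega)=5(1+\delta)\beta^2+(\kappa+\delta)\frac{\omega^2}{8\varepsilon}.$$
We show that for all $T>0$,
$$\Psi(\Phi_T^+\mathbf v)\le\Psi(\mathbf v)\quad\text{unless }\beta_0>0\text{ and }\omega_0<0 .\tag{22}$$
By continuity we may assume $\beta_0\ne0$. As $t\downarrow0$, the ratio $\rho$ tends to $-\infty$ if $\beta_0<0$ and to $+\infty$ if $\beta_0>0$. In both admitted cases $\mathcal V\to\Psi(\mathbf v)$.

It suffices to prove that $U\ge5\beta^2$ whenever $\dot\Psi>0$. At such times the sweep is not at rest, and we obtain $\Psi\le\mathcal V\le\Psi(\mathbf v)$. The $C^1$ function $\Psi$ can then never exceed its initial value.

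The inequality $U\ge5\beta^2$ is clear if $\rho\ge1$ or $\omega\ge0$. Let $\omega<0$, and put $\nu=\kappa|\omega|/M$. The condition
$$\dot\Psi=10(1+\delta)\beta(\alpha-\beta)+(\kappa+\delta)(\alpha\omega-\omega^2/4)>0$$
forces $0<\rho<1$ and $\nu\le10.05B$. With $q=1-B$,
$$\frac{U-5\beta^2}{M^2}\ge5q(2-q)-H\nu+\frac{1-q}{21}\,\nu^2 .$$
The right-hand side is nonnegative for every $\nu$ if $H^2\le\frac{20}{21}q(1-q)(2-q)$. We apply Lemma 1(iii) in three cases.

- If $q\le0.13$, this condition follows from $H^2\le1.52q$.
- If $0.13\le q\le0.4$, then $H^2\le0.448^2<0.201<\frac{20}{21}q(1-q)(2-q)$.
- If $q\ge0.4$, then directly $H\nu\le10.05(1-q)(0.28+0.42q)<2.8<5q(2-q)$.

This proves (22).

*4. The upper bound.* Suppose that an expanding cycle exists, and repeat it by homogeneity. We check that the exception in (22) does not occur.

If $\beta>0$ at the start of a positive sweep, then $\beta>0$ during that sweep. It is also positive during the preceding negative sweep, where $e^t\beta$ is nonincreasing. So $\beta>0$ throughout the cycle. The function $f=\omega-4\varepsilon\beta$ then satisfies
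$$\dot f+\varepsilon f=4\varepsilon(1-\varepsilon)\beta>0 .$$
Over one period this gives $\lambda f>e^{-\varepsilon(T_1+T_2)}f$. Hence $f>0$, and so $\omega>0$.

Thus (22) applies to the positive sweep, and by symmetry to the negative one. We obtain $\lambda^2\Psi(\mathbf v)\le\Psi(\mathbf v)$, which is impossible.

Finally, $R(\mu)\le\frac43$ for $\mu\le\frac23$, and $R(\mu)\le3-\frac23$ for $\mu\ge\frac23$. So $K_1<K_0$. By (16), $\mathcal S_{K_0+5\varepsilon}$ is bounded, and therefore $K^*\le K_0+5\varepsilon$.

*5. The lower bound.* Let $\delta=-\varepsilon$. Consider the positive sweep from $\mathbf v=(-1,-\chi)$, where $0\le\chi\le20\varepsilon$. It starts with $\rho=-\infty$ and $M=1$.

We have $|\rho|/(gD)\le1.06$ for all $\rho\le1$. On $[0,1]$ this follows from $g\ge1$. For $\rho\le0$ the square of this quantity is $\rho^2\Lambda/(10(1-\rho)D)\le0.012$.

As long as $\rho\le1$, $|\omega|\le0.05$ and $0.9\le M\le1.1$, we have $|\tilde\omega|\le0.054$, and consequently
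$$0.9D\le\dot\rho\le1.1D .$$
During this time the bounds of Appendix 1 and (20) give
$$t\le1.8,\qquad\int_0^t\alpha\le4.3,\qquad-20\varepsilon\le\omega\le17.2\varepsilon,\qquad|V-5|\le0.3 .$$
So the assumed bounds on $\omega$ and $M$ persist, and $\rho$ reaches $1$ transversally at a time $T\le1.8$ that depends continuously on $\chi$.

Also $\dot\omega>0$ on $(0,T]$. While $\rho\le0$, monotonicity of $g$ gives $\omega\le4\varepsilon\int_0^t\alpha\le9\varepsilon\alpha$. Afterwards $\alpha\ge0.9$.

The quantity $\omega(T)-\chi\beta(T)$ is positive at $\chi=0$ and negative at $\chi=20\varepsilon$. Choose $\chi$ where it vanishes. Then $\Phi_T^+\mathbf v=-\lambda\mathbf v$, with $\lambda=\beta(T)=M(T)$.

Suppose that $\lambda\le1$. Then $|\omega|\le\chi$ on $[0,T]$. Along the sweep $\Lambda$ decreases to zero, so integration by parts gives
$$\int_0^T\Lambda\,d(\omega^2)=-\int_0^T(\omega^2-\chi^2)\,d\Lambda\le0 .$$
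Furthermore,
$$\int_0^T\Lambda\alpha^2\,dt\ge\int_0^1\frac{8.1(1-\rho)}{1.1D^2}\,d\rho\ge0.46 .$$
By (20) and (21),
$$5(\lambda^2-1)=\int_0^T\Lambda(\varepsilon\alpha^2-\alpha\omega)\,dt\ge0.46\,\varepsilon-0.3\chi^2T\ge0.46\,\varepsilon-216\,\varepsilon^2>0,$$
a contradiction.

Hence $\lambda>1$, and $\Phi_T^+(\Phi_T^-(-\mathbf v))=\lambda^2(-\mathbf v)$ is an expanding cycle. This proves $K^*\ge K_0-\varepsilon$. ∎
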